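# Capacity and the Number of On-Off States in Heterogeneous Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous wireless networks (HetNets) can carry more traffic if their $L$ pico cells are switched on and off individually. Hanly, Liu and Whiting express the resulting capacity through a continuous linear program (LP) with about $2^L$ on-off states. In this paper we ask how many states must be kept to come within a factor $1+\epsilon$ of capacity.

Consider planar networks with power-law path loss, Shannon rates and arbitrary powers, in which each cell's diameter is at most a fixed multiple of its distance from the pico base stations. We show that the worst-case number of states is $\Theta(L/\epsilon)$ for all sufficiently small $\epsilon\ge 2^{-L/2}$. Exact capacity can require more than half of all the states. For equal powers, disjoint equal annular cells, a path loss exponent above 2 and a cell edge SNR of at least 4, the worst case over all $L$ lies between two positive powers of $1/\epsilon$. If rates are only assumed not to increase as picos are switched on, then $K$ states guarantee a fraction $(e+o(1))\ln K/L$ of capacity, and no more, when $\ln L\ll\ln K\ll L$.

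## I. Introduction

A HetNet places short range pico base stations (BSs) within the coverage area of a macro BS. In the simplest mode of operation the macro falls silent during Almost Blank Subframes, and all the picos transmit together. More traffic can be supported by activating different subsets of the picos at different times. Each subset, or *on-off state*, has to be configured and its rates have to be measured, so an operator would like to use only a few.

Hanly, Liu and Whiting [1] characterize HetNet capacity for a continuous traffic density by means of a continuous LP. Related models of inter-cell scheduling go back to [2]. The on-off version of the LP, in Section V of [1], has $2^L-L-1$ states. Our question is how far this number can be reduced.

For finitely many user locations an upper bound comes from Carathéodory's theorem. Zhuang, Guo and Honig [3] show that $L$ states suffice when the users of each cell are co-located. Kuang, Utschick and Dotzler [4] bound the number of states by the number of users, and [5] bounds it by the number of user groups. Such sparsity is the basis of large scale algorithms [6]. These bounds give nothing directly for a continuum of locations. In the plane, a grid which resolves the rates to within $1+\epsilon$ leads to $O(L/\epsilon^2)$ states. We know of no better bound which is uniform in the traffic, and of no lower bounds for the continuous model.

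We find that the answer depends on the geometry. The classes below are defined in Section II, and the states may always be chosen with full knowledge of the traffic.

1. In *planar* networks $O(L/\epsilon)$ states suffice. This order is optimal for $2^{-L/2}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a constant. Exact capacity can require $2^{L-1}-1$ states.
2. In *separated* networks, which include the numerical example of [1], a number of states polynomial in $1/\epsilon$ suffices for all $L$. If the cell edge SNR is at least 4, a positive power of $1/\epsilon$ can be necessary, and exact capacity can still require exponentially many states.
3. With *general* monotone rates, any fixed fraction of capacity can require exponentially many states. For $\ln L\ll\ln K\ll L$ we determine the fraction guaranteed by $K$ states, including the leading constant.

The planar upper bound applies Carathéodory's theorem to classes of (location, state) pairs. The classes are formed using Minty's parametrization of monotone sets [7]. This device is used in optimal transport in [8], [9], and is close in spirit to Dudley's approximation of convex bodies [10]. The lower bounds for the first two classes come from networks in which exponentially many states are tied at the optimal prices, and each is the best state for some location.

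Section II gives the model and two preliminary lemmas. Section III treats planar networks, first achievability and then the converse. Sections IV and V treat separated cells and general rates, and Section VI concludes. The longer proofs are in the appendices.

## II. Model and Preliminaries

### A. Model

The compact coverage area of the macro BS contains disjoint compact pico cells $C_1,\dots,C_L$. Traffic is offered according to a finite non-zero measure $\lambda(d\xi)$, which incorporates the mean file size. The macro transmits only when all picos are off, at rate $S(\xi)$.

A *state* is a non-empty set $\sigma\subseteq\{1,\dots,L\}$ of active picos. In state $\sigma$, pico $\ell\in\sigma$ can serve $\xi\in C_\ell$ at rate $R^\sigma(\xi)$. All rates are positive and continuous, and they are *monotone*: switching another pico off never reduces $R^\sigma(\xi)$. We make no assumption on the distribution of rate ratios.

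Our examples all use Shannon rates. With unit noise power and received powers $g_j(\xi)$, these are
$$R^\sigma(\xi)=\ln\Big(1+\frac{g_\ell(\xi)}{1+\sum_{j\in\sigma\setminus\{\ell\}}g_j(\xi)}\Big),\qquad \xi\in C_\ell. \tag{1}$$

**Definition 1.** A network is *planar*, with parameters $\alpha,\kappa>0$, if the following hold.

- The rates are given by (1), with $g_j(\xi)=P_j|\xi-b_j|^{-\alpha}$, $P_j>0$ and $b_j\in\mathbb R^2$.
- Each cell is at positive distance from $\{b_1,\dots,b_L\}$, and its diameter is at most $\kappa$ times that distance.

It is *separated*, with parameters $\alpha>2$, $P>0$ and $r_0\in(0,1)$, if all powers equal $P$, the picos are more than 2 apart, and $C_\ell=\{\xi:r_0\le|\xi-b_\ell|\le1\}$. One may then take $\kappa=2/r_0$.

The numerical example with interference in [1] is separated, with $\alpha=3.67$, $r_0=1/15$ and cell edge SNR $P\approx700$.

### B. The Restricted Linear Program

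Let $\Xi$ be the set of states with at least two members. As in [1], single picos are always available. For $F\subseteq\Xi$, let $F^+$ consist of $F$ and the singletons. Define $\tau(F)$ to be the value of
$$\begin{aligned}\min\quad&\sum_{\sigma\in F^+}f^\sigma+\int\frac{y(\xi)}{S(\xi)}\lambda(d\xi)\\ \text{sub}\quad&\int_{C_\ell}\frac{x^\sigma(\xi)}{R^\sigma(\xi)}\lambda(d\xi)\le f^\sigma,\qquad \ell\in\sigma\in F^+.\end{aligned}\tag{2}$$
Here $y(\xi)$ and $x^\sigma(\xi)$ are non-negative fractions summing to 1, and $x^\sigma$ vanishes outside the cells of $\sigma$.

The value $\tau^*=\tau(\Xi)$ is that of the on-off LP in [1]. Following [1], we take the capacity under $F$ to be the offered arrival rate divided by $\tau(F)$. All our theorems are statements about these values.

**Definition 2.** For $\epsilon\ge0$, let $K(\epsilon)=\min\{|F|:\tau(F)\le(1+\epsilon)\tau^*\}$.

For lower bounds we attach a bounded measurable price $u(\xi)\ge0$ to each unit of data. We say that state $\sigma$ *earns* $\sum_{\ell\in\sigma}\sup_{C_\ell}uR^\sigma$.

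**Lemma 1.** If $uS\le1$ and every state in $F^+$ earns at most 1, then $\tau(F)\ge\int u\,d\lambda$.

**Proof.** For any feasible solution,
$$\int u\,d\lambda=\int uy\,d\lambda+\sum_\sigma\sum_{\ell\in\sigma}\int_{C_\ell}uR^\sigma\frac{x^\sigma}{R^\sigma}\,d\lambda\le\int\frac yS\,d\lambda+\sum_\sigma f^\sigma.\qquad∎$$

These bounds also apply to adaptive schedulers confined to $F^+$ and the macro. Priced data arrives at rate $\int u\,d\lambda$ and is delivered at rate at most 1.

A *point network* has finitely many mobiles, each with a given demand. We allow two mobiles, or two picos, to share a position.

**Lemma 2.** Fix $\epsilon\ge0$ and a network or point network. For sufficiently small $\theta>0$, the following changes do not decrease $K(\epsilon)$:

(i) splitting, merging or perturbing the traffic within each cell, so that the rates seen by every part of it change by factors in $[e^{-\theta},e^\theta]$;

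(ii) adding traffic which the macro can carry in time $\theta$.

**Proof.** In (i), feasible solutions transfer in both directions. We copy or average the fractions $x^\sigma,y$ and multiply the times by $e^\theta$. In (ii), each $\tau(F)$ changes by at most $\theta$. Hence the finitely many strict inequalities $\tau(F)>(1+\epsilon)\tau^*$ persist. ∎

By uniform continuity of the rates, it is therefore enough to prove upper bounds on $K(\epsilon)$ for point networks.

It is also enough to give our path loss examples as point networks. We can then move coincident picos slightly apart, replace the mobiles by continuous bumps on small disjoint discs nearby, and add a small constant density. The result has distinct pico positions, disjoint cells and a continuous positive traffic density. In every example the macro rate is a sufficiently small constant, so that $uS\le1$.

## III. Planar Networks

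### A. The Achievability Result

**Theorem 3.** There is a constant $C=C(\alpha,\kappa)$ such that every planar network, with any traffic and macro rates, satisfies
$$K(\epsilon)\le CL/\epsilon,\qquad 0<\epsilon\le1.$$

The theorem follows from Lemma 2 and the next lemma, applied to the data which an optimal solution assigns to the picos. The macro's share is left unchanged.

**Lemma 4.** Suppose the $L$ picos of a planar network can deliver prescribed amounts of data to finitely many mobiles in total time $f$. Then for $0<\epsilon\le1$ they can do so in time $(1+\epsilon)f$, using at most $C(\alpha,\kappa)L/\epsilon$ states.

**Proof:** See Appendix A.

To see where the saving comes from, label each transmission by its location $\xi$ and by the gradient $\nabla\ln R^\sigma(\xi)$. Transmissions whose labels agree to within $\sqrt\epsilon$ can be exchanged at a relative loss of order $\epsilon$. The labels have four coordinates, but in an efficient schedule they lie on a two-dimensional set. Thus $O(1/\epsilon)$ classes per cell are enough.

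### B. Converse

**Theorem 5.** Fix $\alpha,\kappa>0$. There are constants $c,\epsilon_0>0$ such that the following hold for all $L\ge3$.

(a) If $2^{-L/2}\le\epsilon\le\epsilon_0$, some planar network with $L$ picos has $K(\epsilon)\ge cL/\epsilon$.

(b) Some planar network with $L$ picos has $K(0)\ge2^{L-1}-1>|\Xi|/2$.

We use three sites. *Main* picos of unit power are placed at the origin. Weak *auxiliary* picos are placed at $z_1=(-1,0)$ and $z_2=(1,0)$. Write
$$G(\xi)=|\xi|^{-\alpha},\qquad\gamma_i(\xi)=|\xi-z_i|^{-\alpha},\qquad\gamma=(\gamma_1,\gamma_2).$$

Suppose exactly one main pico is on, and the total active powers at $z_1,z_2$ are $t=(t_1,t_2)$. The main pico then has rate $\rho_0$, and an active pico of power $p$ at $z_i$ has rate $p\rho_i$, where
$$\rho_0(\xi,t,p)=\ln\Big(1+\frac{G}{1+\gamma\cdot t}\Big),\qquad \rho_i(\xi,t,p)=\int_0^1\frac{\gamma_i\,dv}{1+G+\gamma\cdot t-vp\gamma_i}.\tag{3}$$
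The argument $p$ of $\rho_0$ is only a notational convenience. The next lemma supplies locations and prices at which all small values of $t$ earn exactly the same.

**Lemma 6.** There are $\delta,\mu>0$ with $e^{2\mu\delta^2}\le2$, closed discs $U_0,U_1,U_2$, and positive functions $\psi_0,\psi_1,\psi_2$ on $Q=[0,\delta]^2$, with these properties.

(i) The diameter of each disc is less than $\kappa$ times its distance from the three sites.

(ii) On $Q$ we have $\psi_0\ge1/2$ and $\psi_0(t)+t_1\psi_1(t)+t_2\psi_2(t)=1$.

(iii) For every $i\in\{0,1,2\}$, $t\in Q$ and $p\in[0,\delta]$, there are an interior point $\xi$ of $U_i$ and a price $u>0$ such that
$$u\rho_i(\xi,s,p)\le\psi_i(s)e^{-\mu|s-t|^2},\qquad s\in Q,\tag{4}$$
with equality at $s=t$. Moreover $u\le1/8$ if $i=0$, and $u\gamma_i(\xi)\le1/(4\delta)$ if $i=1,2$.

**Proof:** See Appendix B.

**Proof of Theorem 5.** Write $L=m+n$. Use $m$ main picos, with $n_1=\lceil n/2\rceil$ auxiliary picos at $z_1$ and $n_2=\lfloor n/2\rfloor$ at $z_2$. Those at $z_i$ have powers $\delta2^{-k}$, $1\le k\le n_i$. Subsets of the auxiliary picos then correspond bijectively to the $2^n$ points $t$ of a grid $\Gamma\subset Q$. Its spacing is at least $\delta2^{-(n+1)/2}$.

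Denote by $(j,t)$ the state consisting of main pico $j$ and the subset $t$. For each such state, give every active pico one mobile, with the location and price supplied by Lemma 6(iii). Its demand is the data it would receive in that state in time $1/(m2^n)$. Thus $\tau^*\le1$. By (ii) the total priced demand is 1, of which the main mobile of $(j,t)$ contributes $\psi_0(t)/(m2^n)$. By (i), the network obtained after applying Lemma 2 is planar.

Now fix $F$ and put $F_j=\{s\in\Gamma:(j,s)\in F^+\}$, a set which contains 0. Multiply the price of the main mobile of $(j,t)$ by
$$\exp\big(\mu\operatorname{dist}(t,F_j)^2\big)\le2.$$
By (4) and (ii), each state $(j,s)\in F^+$ still earns at most 1.

Every other state has either no main pico on, or $k\ge2$ of them. In the latter case each main pico has rate at most $1/(k-1)$ and prices at most $1/4$, so together they earn at most $1/2$. In any state an auxiliary pico has rate at most $p\gamma_i$, and the auxiliary powers sum to at most $2\delta$. These picos therefore also earn at most $1/2$. Lemma 1 now gives
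$$\tau(F)\ge1+\frac{\mu}{2m2^n}\sum_{j=1}^m\sum_{t\in\Gamma}\operatorname{dist}(t,F_j)^2.\tag{5}$$

For (b), take $m=1$. By (5), $\tau(F)>1\ge\tau^*$ unless $F$ contains all $2^{L-1}-1$ states $(1,t)$ with $t\ne0$.

For (a), take $n=\lceil L/2\rceil$ and put $k=1+2|F|/m$. At least half of the indices $j$ have $|F_j|\le k$. A disc of radius $r$ contains at most $16r^22^n/\delta^2+2$ points of $\Gamma$. Take $r^2=\delta^2/(64k)$. If $k\le2^n/8$, then for each such $j$ at least half of $\Gamma$ lies at distance at least $r$ from $F_j$. Hence (5) yields
$$\tau(F)\ge1+\frac{\mu\delta^2}{512k}.$$
Since $2^n\ge1/\epsilon$, the inequality $\tau(F)\le(1+\epsilon)\tau^*$ forces $k\ge c'/\epsilon$, where $c'=\min\{1/8,\mu\delta^2/512\}$. For $\epsilon\le\epsilon_0=c'/2$ this gives
$$|F|\ge\frac{c'm}{4\epsilon}\ge\frac{c'L}{12\epsilon}.\qquad∎$$

## IV. Separated Pico Cells

The preceding example has clustered picos, unequal powers and interleaved cells. For separated networks the factor $L$ disappears. Nevertheless, exact capacity can still require exponentially many states.

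**Theorem 7.** Fix $\alpha>2$, $P>0$ and $r_0\in(0,1)$. The constants below depend only on these parameters.

(a) Every separated network has $K(\epsilon)\le C\epsilon^{-5-2/(\alpha-2)}$ for $0<\epsilon\le1$.

(b) If $P\ge4$, there is $A>1$ such that for every $n\ge1$ some separated network with $2n+1$ picos has $K(A^{-n})\ge2^n$. Consequently, for each $0<\epsilon\le1/A$, some separated network has $K(\epsilon)\ge\frac12\epsilon^{-\ln2/\ln A}$.

**Proof.** Part (b) is proved in Appendix C. For (a) we use the shifting method of [11]. Take a point network and an optimal solution whose total pico time is $f$. We may assume $f>0$.

Since the picos are separated and $\alpha>2$, there is $W=O(\epsilon^{-1/(\alpha-2)})$, $W\ge2$, with the following property. Each mobile receives total power at most $\epsilon$ from the picos at distance at least $W$ from its own.

Cut the plane into horizontal and vertical strips of width $W$, and let $T=\lceil1/\epsilon\rceil+2$. For a residue $k$ modulo $T$, silence the picos in all strips whose index is congruent to $k$. The others form square blocks at mutual distance at least $W$, each containing $O(T^2W^2)$ picos.

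By monotonicity, a block in isolation can deliver its pico data in time $f$. By Lemma 4 it can do so in time $(1+\epsilon)f$ with at most $J=O(T^2W^2/\epsilon)$ states. Round each duration up to a multiple of $\epsilon f/J$. This gives a schedule of at most $(1+2\epsilon)J/\epsilon$ equal slots.

Run the schedules of all blocks simultaneously. Interference between blocks reduces each SINR, and by concavity each rate, by a factor of at most $1+\epsilon$. Lengthen the slots by this factor.

Each pico is silenced for at most two values of $k$. Running all $T$ schedules, each scaled by $1/(T-2)$, therefore delivers all the pico data. This takes time $(1+O(\epsilon))f$ and uses $O(TJ/\epsilon)$ states. Rescaling $\epsilon$ proves (a). ∎

## V. General Rates

We now drop the path loss model and retain only the general assumptions of Section II-A. Let
$$\Phi(L,K)=\inf\ \max_{|F|\le K}\frac{\tau^*}{\tau(F)},$$
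where the infimum is over all networks with $L$ picos. This is the fraction of capacity which $K$ states can guarantee.

**Theorem 8.** As $K\to\infty$, uniformly in $L$,
$$\Phi(L,K)\le(e+o(1))\frac{\ln K}{L}.\tag{6}$$
If also $\ln K/\ln L\to\infty$ and $\ln K/L\to0$, then $\Phi(L,K)=(e+o(1))\ln K/L$.

In particular, for fixed $\beta\in(0,1]$ and large $L$, attaining a fraction $\beta$ of capacity can require more than $e^{\beta L/3}$ states.

**Proof.** For (6) we use (1) with independent blocking of the interferers. Each cell has traffic $1/L$. A mobile of cell $\ell$ has $g_\ell=1$. Each other $g_j$ is independently 0 with probability $p=1/e$, and 1 otherwise. These types of mobile can be assigned to disjoint discs.

Label a mobile by $(\ell,B)$, where $B$ consists of $\ell$ and the blocked picos. State $B$ serves all the types $(\ell,B)$, $\ell\in B$, simultaneously at rate $\ln2$. Hence
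$$\tau^*\le\sum_{B\ne\emptyset}\frac{p^{|B|-1}(1-p)^{L-|B|}}{L\ln2}\le\frac e{L\ln2}.\tag{7}$$

Fix $\zeta\in(0,1)$. By the Chernoff bound there is $\theta\in(0,1)$ such that, for all $k\ge1$,
$$\mathbb P\{\mathrm{Bin}(k,1-1/e)\le\theta k\}\le e^{-(1-\zeta)k}.$$
Put $k_0=\lceil\frac{1+\zeta}{1-\zeta}\ln K\rceil$ and fix $F$ with $|F|\le K$. Call a mobile of cell $\ell$ *typical* if it has more than $\theta(|\sigma|-1)$ unblocked interferers in every $\sigma\in F$ with $\ell\in\sigma$ and $|\sigma|>k_0$. By the union bound, typical mobiles carry traffic at least $1-K^{-\zeta}$.

The rate with $X$ unblocked interferers is at most $\min\{\ln2,1/(1+X)\}$. Thus, for large $K$, every typical mobile and every $\sigma\in F^+$ containing its pico satisfy
$$|\sigma|R^\sigma\le\max\{k_0\ln2,1/\theta\}=k_0\ln2.$$
Price the typical mobiles at $1/(k_0\ln2)$ and the rest at 0. Lemma 1 and (7) give
$$\frac{\tau^*}{\tau(F)}\le\frac{ek_0}{L(1-K^{-\zeta})}.$$
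Since $\zeta$ is arbitrary, (6) follows.

The reverse inequality uses a standard random covering argument. Put
$$N=\lfloor K/L\rfloor,\qquad T=1+\frac{L}{e\ln(N/L^5)}=(1+o(1))\frac{L}{e\ln K}.$$
For each size $s=1,\dots,L$, draw $N$ independent uniform $s$-subsets of the picos.

Consider a state $\sigma$ of size $m$, and set $s=\lceil m/T\rceil$ and $x=m(1-1/T)/L$. For $\ell\in\sigma$, a random $s$-set contains $\ell$ and lies in $\sigma$ with probability
$$q=\frac sL\prod_{i=1}^{s-1}\frac{m-i}{L-i}\ \ge\ \frac1L\,x^{xL/(T-1)}\ \ge\ \frac1L\,e^{-L/(e(T-1))}=\frac{L^4}N.$$
Here we used $s-1\le m/T=xL/(T-1)$ and $x\ln(1/x)\le1/e$.

The number of such draws lies in $(1\pm1/L)Nq$, except with probability at most $2e^{-L^2/3}$. For large $L$ we may therefore fix draws for which this holds for all pairs $(\sigma,\ell)$, of which there are at most $L2^L$.

Replace each state $\sigma$ of an optimal solution by the drawn $s$-sets inside it, counted with multiplicity. Give each of them time $f^\sigma/((1-1/L)Nq)$. Every pico of $\sigma$ is then on for at least $f^\sigma$, at rates no lower than before. Counting incidences, there are at most $(m/s)(1+1/L)Nq$ such sets. The time thus grows by a factor of at most $T(L+1)/(L-1)$, and at most $LN\le K$ states are used. ∎

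## VI. Conclusions

This paper has bounded how far the on-off LP of [1] can be reduced. For planar networks in the sense of Definition 1, the worst-case number of states is of order $L/\epsilon$ throughout $2^{-L/2}\le\epsilon\le\epsilon_0$. Separation of equal cells removes the dependence on $L$. Independent blocking of interferers can make exponentially many states necessary for any fixed fraction of capacity.

The lower bounds concern specially constructed networks, and we have not optimized the constants in Theorems 3, 5 and 7. The two exponents in Theorem 7 do not match. Our planar upper bound also starts from an optimal solution, and does not itself give an efficient way to find the states. The last two points are topics for further work.

## Appendix A: Proof of Lemma 4

Keep the given state durations $f^\sigma$. Let $a(\xi,\sigma)$ be the time spent on mobile $\xi$ in state $\sigma$. Among allocations which deliver the required data, choose one minimizing $\sum a(\xi,\sigma)$. Call $(\xi,\sigma)$ *used* if $a(\xi,\sigma)>0$.

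Any two used pairs $(\xi,\sigma)$, $(\xi',\sigma')$ in the same cell satisfy
$$R^\sigma(\xi)R^{\sigma'}(\xi')\ge R^\sigma(\xi')R^{\sigma'}(\xi).\tag{8}$$
Otherwise there is $c$ with $R^{\sigma'}(\xi')/R^\sigma(\xi')<c<R^{\sigma'}(\xi)/R^\sigma(\xi)$. Let $\xi$ give $\xi'$ a small time $c\theta$ in $\sigma$, in return for time $\theta$ in $\sigma'$. Both then receive more data, so their times can be reduced. This contradicts minimality.

*Smoothness.* Let $3r$ be the distance from a cell to the set of picos. Cover the cell by at most $(3\kappa+2)^2$ grid squares of side $r$ which meet it, and assign each mobile to one square containing it. Each square is at distance at least $r$ from every pico. Fix a square and rescale it to $[0,1]^2$.

The gradient and Hessian of each $\ln g_j$ now have norm at most $\alpha$. Consider the logarithm of noise plus interference. Its gradient is a weighted average of these gradients and 0. Its Hessian is the corresponding average of Hessians, plus the covariance matrix of the gradients. Hence the logarithm of the SINR has gradient at most $2\alpha$ and Hessian at most $2\alpha+\alpha^2$ in norm.

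For $\chi(s)=\ln\ln(1+e^s)$ we have $0<\chi'\le1$ and $\chi''=\chi'((1+e^s)^{-1}-\chi')$, so $|\chi''|\le1$. It follows that, for every state serving the cell,
$$|\nabla\ln R^\sigma|\le B,\qquad\|\nabla^2\ln R^\sigma\|\le B,\qquad B=2\alpha+5\alpha^2.\tag{9}$$

*Classes.* For a used pair in the square, put
$$p=\nabla\ln R^\sigma(\xi),\qquad z=p+2B\xi\in[-B,3B]^2.$$
For two such pairs, (8), (9) and Taylor's theorem give $(p-p')\cdot(\xi-\xi')\ge-B|\xi-\xi'|^2$. Expanding $(z-z')\cdot(\xi-\xi')$ and $|z-z'|^2$, we obtain
$$B|\xi-\xi'|\le|z-z'|,\qquad|p-p'|\le|z-z'|.\tag{10}$$

Partition $[-B,3B]^2$ into $n^2$ equal squares, of diameter $4\sqrt2B/n$. Group the used pairs into classes according to the square containing $z$. The whole network has at most $L(3\kappa+2)^2n^2$ classes.

For each class $\nu$, let $p_\nu$ be the gradient of one member and put $\omega_\nu(\xi)=e^{-p_\nu\cdot\xi}$. If $(\xi,\sigma)$ and $(\xi',\sigma')$ belong to $\nu$, then Taylor's theorem and (10) give
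$$\omega_\nu(\xi')R^\sigma(\xi')\ge e^{-h}\,\omega_\nu(\xi)R^\sigma(\xi),\qquad h=48B/n^2.\tag{11}$$

*Selection of states.* With sums over those $\xi$ for which $(\xi,\sigma)\in\nu$, define
$$t_{\nu\sigma}=\sum a(\xi,\sigma),\qquad v_{\nu\sigma}=\sum a(\xi,\sigma)\,\omega_\nu(\xi)R^\sigma(\xi).$$
Put $V_\nu=\sum_\sigma v_{\nu\sigma}$. Minimize $\sum_\sigma\theta_\sigma f^\sigma$ over $\theta\ge0$, subject to $\sum_\sigma\theta_\sigma v_{\nu\sigma}=V_\nu$ for every class. The choice $\theta\equiv1$ is feasible. A basic optimal solution therefore has value at most $f$, and has no more positive entries than there are classes.

Run state $\sigma$ for time $e^h\theta_\sigma f^\sigma$, and allot $e^h\theta_\sigma t_{\nu\sigma}$ of it to class $\nu$. This respects the time constraint of every pico.

Let $d_\nu(\xi')$ be the data which $\xi'$ originally received through pairs in $\nu$. Then $\sum_{\xi'}d_\nu(\xi')\omega_\nu(\xi')=V_\nu$. Give $\xi'$ the share $d_\nu(\xi')\omega_\nu(\xi')/V_\nu$ of each allotment to $\nu$. By (11), it receives at least
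$$\frac{d_\nu(\xi')}{V_\nu}\sum_\sigma\theta_\sigma v_{\nu\sigma}=d_\nu(\xi').$$
All the data is thus delivered in time at most $e^hf$. Taking $n=\lceil(48B/\ln(1+\epsilon))^{1/2}\rceil$ completes the proof. ∎

## Appendix B: Proof of Lemma 6

Put $\beta_i(\xi)=-\nabla_t\ln\rho_i(\xi,0,0)$. From (3),
$$\beta_0=\frac{G\,\gamma}{(1+G)\ln(1+G)},\qquad\beta_1=\beta_2=\frac\gamma{1+G}.$$
Each map has the form $k(\xi)\gamma(\xi)$, with $k$ real analytic and $0<k\le1$.

We claim that its Jacobian is non-zero on a dense set. It is equivalent to consider the map $(\ln(k\gamma_1),\ln(\gamma_2/\gamma_1))$. On the positive vertical axis the second coordinate vanishes and has non-zero horizontal derivative. The first coordinate tends to $-\infty$ along this axis, so its vertical derivative is non-zero somewhere. At that point the Jacobian is non-zero. The claim follows because the Jacobian is analytic on the connected complement of the three sites.

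Choose a non-singular point $\xi_0$ of $\beta_0$ with $G(\xi_0)>e^8$, and write $\beta_0(\xi_0)=(c_1,c_2)$. For $i=1,2$, choose a non-singular point $\xi_i$ of $\beta_i$ near $z_i$, and write $q_i=(q_{i1},q_{i2})=\beta_i(\xi_i)$. Define
$$\psi_i(t)=c_i\exp\big(-q_i\cdot t+|q_i|^2|t|^2\big),\qquad\psi_0(t)=1-t_1\psi_1(t)-t_2\psi_2(t).$$

For $i=0,1,2$ let $E_i(\xi,t,p)=\ln\psi_i(t)-\ln\rho_i(\xi,t,p)$. This function is smooth near $(\xi_i,0,0)$. At that point $\nabla_tE_i=0$, and the derivative of $\nabla_tE_i$ with respect to $\xi$ is invertible.

We next check that $\nabla_t^2E_i$ is positive definite there. For $i=1,2$ it equals $2|q_i|^2I-q_iq_i^{\mathsf T}$, which is positive definite. For $i=0$ the two logarithmic gradients agree, so it equals
$$\big(c_jq_{jk}+c_kq_{kj}\big)_{j,k=1,2}-\frac{\nabla_t^2\rho_0(\xi_0,0,0)}{\rho_0(\xi_0,0,0)}.$$
As $\xi_j\to z_j$, the entries $q_{11},q_{22}$ tend to infinity, while $q_{12},q_{21}$ stay bounded. We choose $\xi_1,\xi_2$ close enough to their sites to make this matrix positive definite.

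Now take small discs $U_i$ centred at $\xi_i$ which satisfy (i), with $G>e^8$ on $U_0$. If the discs and $\delta$ are small enough, there is $\mu>0$ such that $\nabla_t^2E_i\succeq2\mu I$ on $U_i\times Q\times[0,\delta]$.

After reducing $\delta$, the implicit function theorem gives, for each $(t,p)$, an interior point $\xi\in U_i$ with $\nabla_tE_i(\xi,t,p)=0$. Therefore
$$E_i(\xi,s,p)\ge E_i(\xi,t,p)+\mu|s-t|^2,\qquad s\in Q.$$
This is (4), with $u=e^{E_i(\xi,t,p)}$.

For $i=0$, putting $s=0$ in (4) gives $u\le1/\ln(1+G)\le1/8$. For $i=1,2$, the quantities $u\gamma_i(\xi)$ remain bounded as $\delta$ decreases. A final reduction of $\delta$ thus ensures $u\gamma_i\le1/(4\delta)$, $\psi_0\ge1/2$ and $e^{2\mu\delta^2}\le2$. ∎

## Appendix C: Proof of Theorem 7(b)

Implied constants in this appendix do not depend on $n$ or on the scale $M$ below.

*The network.* Consider a mobile at distance $r$ from its pico, and put $G=Pr^{-\alpha}$. The derivative of its log rate with respect to interference, at zero interference, is $-w$, where
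$$w=\frac{G}{(1+G)\ln(1+G)}.$$
We call $w$ its *sensitivity*. It is strictly increasing in $r$.

Fix $\zeta\in(0,1-r_0)$ so small that
$$\ln\Big(1+\Big(\frac{1+3\zeta}{1-\zeta}\Big)^\alpha\Big)\le0.45\ln5.\tag{12}$$
This is possible since $\ln2<0.45\ln5$. As $r$ ranges over $[1-\zeta,1]$, the sensitivity covers an interval $[\bar w-a,\bar w+a]$ with $a>0$. Put $a_j=a4^{-j}$.

Let $\Lambda$ be a large constant. Place pico 0 at $z_0=(0,0)$ and set $x_0=0$. For $1\le j\le n$, put
$$x_j=M\Lambda^j,\qquad z_j=(x_j,0),\qquad d_j=\Lambda^{j-n}.$$
Place a pair of picos $(j,\pm1)$ at $z_j\pm v_j$, where $v_j$ has length $1+\zeta$ and horizontal component $-d_j$. For large $M$, all picos are more than 2 apart.

Pico $(j,\pm1)$ has one mobile, on the segment joining it to $z_j$, with sensitivity $\bar w\pm a_j$. By (12) and $P\ge4$, switching on its partner reduces its rate to at most $0.45$ of the interference-free value. Pico 0 has one mobile for each $s\in\{\pm1\}^n$, with sensitivity $\bar w-\sum_ia_is_i$.

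We also write $s$ for the state consisting of pico 0 and the picos $(j,s_j)$. The demands are the data delivered by running each state $s$ for time $2^{-n}$, with pico 0 serving mobile $s$. Hence $\tau^*\le1$.

*The prices.* For $0\le i\le n$, $1\le j\le n$ and $i\ne j$, define
$$k_{ij}=P\alpha d_j\operatorname{sgn}(x_j-x_i)\,|x_j-x_i|^{-\alpha-1}.$$
A mobile $\xi$ near $z_i$ receives from pico $(j,\pm1)$ the power
$$P|\xi-z_j|^{-\alpha}\pm k_{ij}+O(|x_j-x_i|^{-\alpha-2}).$$
Let $\bar R(\xi)$ be its rate when its own pico and pico 0 are on, its partner (if any) is off, and every other pair is replaced by one pico at its centre. Since the $x_j$ grow geometrically, its rate in a state $s'$ which serves it satisfies
$$\frac{R^{s'}(\xi)}{\bar R(\xi)}=1-w(\xi)\sum_{j\ge1,\,j\ne i}k_{ij}s'_j+O(M^{-\alpha-2}).\tag{13}$$

Price the mobile of $(j,\pm1)$ at $(1\pm l_j)/\bar R$, where $l_j=\bar w\sum_{i\ge0,\,i\ne j}k_{ij}=O(M^{-\alpha-1})$. Price mobile $s$ at $(1+q_s)/\bar R$.

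Let $V(s,s')$ be the total priced rate in state $s'$ when pico 0 serves mobile $s$. Choose $q_s$ so that $V(s,s)=n+1$ exactly. Then $q_s=O(nM^{-\alpha-1})$. On substituting (13), the terms $l_j$ cancel those containing $\bar w$, leaving
$$V(s,s')=n+1+q_s+\Psi(s,s')+O(nM^{-\alpha-2}),\tag{14}$$
where
$$\Psi(s,s')=\sum_{j=1}^nk_{0j}s'_jY_j(s'),\qquad Y_j(s')=\sum_{i=1}^na_is_i-\sum_{1\le i<j}c_{ij}s'_i,$$
$$c_{ij}=\frac{a_ik_{ij}+a_jk_{ji}}{k_{0j}}=\frac{a_i-a_j\Lambda^{i-j}}{(1-\Lambda^{i-j})^{\alpha+1}}.$$

*Each mobile of pico 0 prefers its own state.* We have $|c_{ij}-a_i|\le C_\alpha a_j(4/\Lambda)^{j-i}$. Fix $\Lambda\ge13$ so large that $\sum_{i<j}|c_{ij}-a_i|\le a_j/6$ for all $j$. Since $k_{0,j+1}=\Lambda^{-\alpha}k_{0j}$, we also have $\sum_{h>j}k_{0h}\le k_{0j}/12$.

Suppose $s'$ first differs from $s$ at index $j$. Then $Y_h(s')=Y_h(s)$ for $h\le j$, and
$$s_jY_j(s)\ge a_j-a_j/3-a_j/6=a_j/2.$$
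For $h>j$, both $|Y_h(s)|$ and $|Y_h(s')|$ are at most $2\sum_{i\ge j}a_i+a_j/6\le3a_j$. Therefore
$$\Psi(s,s)-\Psi(s,s')\ge a_j\Big(k_{0j}-6\sum_{h>j}k_{0h}\Big)\ge\frac{a_nk_{0n}}2=:2\Delta.$$

Here $\Delta=\frac14aP\alpha(4\Lambda^{\alpha+1})^{-n}M^{-\alpha-1}$. Take $M=A_0^n$ with $A_0$ a sufficiently large constant. Then $\Delta\le1/20$ and the error in (14) is at most $\Delta/2$. It follows that
$$V(s,s')\le n+1-\Delta,\qquad s'\ne s.\tag{15}$$

*The remaining states.* Every price, multiplied by the mobile's interference-free rate, is $1+O(nM^{-\alpha})$. A state not of the form $s'$ has pico 0 off, or has a pair with both picos off or both on. By (12) it earns at most $n+0.9+O(n^2M^{-\alpha})$. For large $A_0$ this is at most $n+1-\Delta$.

*Conclusion.* The total priced demand is $n+1$. For large $A_0$, mobile $s$ contributes at least $2^{-n-1}$ of it, and its priced rate never exceeds 2.

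Suppose that $s\notin F$, and multiply the price of mobile $s$ by $1+\Delta/2$. By (15) and the bound on the remaining states, every state in $F^+$ still earns at most $n+1$. Dividing all prices by $n+1$ and applying Lemma 1 gives
$$\tau(F)\ge1+\frac{\Delta\,2^{-n-2}}{n+1}>1+A^{-n}$$
for a suitable constant $A$. Thus all $2^n$ states $s$ are needed. The final assertion follows on taking $n=\lfloor\ln(1/\epsilon)/\ln A\rfloor$. ∎
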